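# A dichotomy for minimum cost potential problems in finitely generated groups and finite directed metric spaces

Claude

*Autonomous unpublished manuscript*

We study the minimum cost potential problem when the potentials lie in a fixed finitely generated group and some of them are prescribed. Each tension is charged by one of finitely many subadditive integer-valued functions, whose symmetrized sum defines a metric with finite balls. Three geometric conditions decide the complexity. If one fails, the problem is NP-hard. If all hold, it is polynomial for arc costs written in unary; for binary costs, the time is polynomial in the sizes of the input and of a smallest optimal potential. The same conditions classify every finite family of rational directed metrics on a finite set, where the algorithm is strongly polynomial. This completes the classification of the directed minimum 0-extension problem.

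## 1. Introduction

In 1971, Pla [12] carried the out-of-kilter method over from flows to real tensions. A tension can be defined in any group, and the non-commutative case is useful: Schrijver [13] solved the planar directed disjoint paths problem, for a fixed number of paths, by finding feasible tensions in a free group. We ask for which groups, and which costs, a tension of *minimum cost* can be found efficiently.

The closest results concern potentials in a finite metric space, that is, the minimum 0-extension problem. For one symmetric metric, Karzanov [9, 10] proved NP-hardness unless the metric is modular and its graph is orientable, and Hirai [7] proved the remaining cases polynomial. Dvořák and Kolmogorov [5] extended this to certain further node costs.

For one directed metric, Hirai and Mizutani [8] gave necessary conditions, solved the case of modular lattices and classified stars. They left the general case open. The theorem of Thapper and Živný [15] guarantees a dichotomy on every finite domain, but does not identify the tractable metrics. Nor does it apply to a group, where the number of candidate values for one potential may be exponential in the input length.

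We give one explicit criterion which covers two settings:

(i) every finite family of rational directed metrics on a finite set, with isometries allowed on the arcs;

(ii) every finitely generated group, with every finite family of left-invariant integer directed metrics whose symmetrized sum has finite balls.

In (ii), group elements are written as words, and the dichotomy is for unary arc costs. For binary costs our time bound also involves the size of an optimal potential. No assumption is made on the word problem. The precise statement closes Section 6.

The main tools are two explicit rules for recombining two potentials, and a reciprocity lemma which handles directed costs. The first rule extends Hirai's meet and fractional join [7] to arbitrary pairs of points. The second uses his Boolean pairs, and our local search follows the pattern of his descent method. The proofs do not rely on the earlier classifications, so they include a short proof of the Karzanov–Hirai theorem.

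## 2. Definitions and notations

A *directed semimetric* on a set $V$ is a function $\mu:V\times V\to\mathbb Z_{\ge0}$ which satisfies $\mu(p,p)=0$ and the triangle inequality. On a finite set, rational values can be scaled to integers.

A *system* $(V,M,\Gamma)$ consists of a finite set $M$ of directed semimetrics on $V$, and a group $\Gamma$ of permutations of $V$ preserving each of them. We take $M$ closed under the transposition $\mu(p,q)\mapsto\mu(q,p)$; this loses nothing, since an arc can be reversed. We assume that

$$d=\sum_{\mu\in M}\mu$$

is a metric with finite balls. Two kinds of system are considered:

**(F)** $V$ is finite.

**(G)** $V=\Gamma$ is a finitely generated group, acting on itself by left multiplication.

In case (G), $\mu(p,q)=\ell(p^{-1}q)$ for a subadditive function $\ell$, such as a weighted word length.

The *interval* $I(p,q)$ is the finite set of points $v$ with $d(p,v)+d(v,q)=d(p,q)$. Since $d$ is the sum of the members of $M$,

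$$\mu(p,v)+\mu(v,q)=\mu(p,q)\qquad(v\in I(p,q),\ \mu\in M).\tag{1}$$

We order $I(p,q)$ by putting $a\le b$ when $a\in I(p,b)$. Its subinterval $[a,b]$ is then $I(a,b)$. A *median* of three points is a point common to their three intervals. The metric $d$ is *modular* if every triple has a median.

Let $H$ be the graph on $V$ in which distinct $p,q$ are adjacent when $I(p,q)=\{p,q\}$. A *geodesic* from $p$ to $q$ is a maximal chain of $I(p,q)$; it is a path of $H$. A *square* is a 4-cycle $p,q,q',p'$ of $H$, and its sides $(p,q)$ and $(p',q')$ are *parallel*. The *type* of an ordered edge $(p,q)$ is the vector $(\mu(p,q)/d(p,q))_{\mu\in M}$.

Let $\varphi$ be a function on $I(p,q)$, with $p\ne q$. Its *chord* is the affine function of $d(p,\cdot)$ which agrees with $\varphi$ at $p$ and $q$. We call $\varphi$ *straight* if it equals its chord. We call it *biased* if it is strictly above the chord at all other points, or strictly below at all of them. On an edge both properties hold. Adapting a notion from [8], we call the pair $p,q$ *biased* if some $\mu(p,\cdot)$, $\mu\in M$, is biased on $I(p,q)$.

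A *valuation* on a lattice is a function with $\varphi(a)+\varphi(b)=\varphi(a\wedge b)+\varphi(a\vee b)$. A lattice with a strictly increasing valuation is modular. We use the following facts on finite modular lattices [2].

**(L1)** Any two maximal chains are linked by replacements of one element at a time. The map $v\mapsto v\vee b$ is an isomorphism from $[a\wedge b,a]$ onto $[b,a\vee b]$. If $v$ covers $a$, then $v\vee b$ equals or covers $a\vee b$.

**(L2)** Being complemented is equivalent to the top being a join of atoms, and to the bottom being a meet of coatoms. This property passes to subintervals.

## 3. Statement of the problem

**3.1.** Fix a system. An instance is a finite directed graph $G=(X,U)$, with loops and multiple arcs allowed. Each arc $u$ has a cost $c_u\in\mathbb Z_{\ge0}$, a semimetric $\mu_u\in M$ and a *gain* $\gamma_u\in\Gamma$. Some nodes have prescribed values in $V$. A *potential* is a map $\pi:X\to V$ respecting these values. The problem is to minimize

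$$\Phi(\pi)=\sum_{u=(x,y)\in U}c_u\,\mu_u(\pi_x,\gamma_u\pi_y).\tag{2}$$

In case (G), the arc $u$ pays for its *tension* $\pi_x^{-1}\gamma_u\pi_y$. Group elements are given as words in a fixed finite generating set.

**3.2.** Take $\Gamma=\mathbb Z$, and let $M$ consist of $\max(q-p,0)$ and its transpose. Up to a constant, parallel arcs then produce any convex piecewise linear cost which is bounded below and has integer slopes and breakpoints. This gives the problem of [12] for integer data, with the bounds enforced by penalties.

Take instead $V$ finite, $\Gamma$ trivial, and $M$ formed by one directed metric and its transpose. This gives the problem of [8].

## 4. Characterization of the tractable systems

**4.1.** A system is *tame* if it satisfies three conditions.

**(C1)** The metric $d$ is modular.

**(C2)** Parallel sides $(p,q)$, $(p',q')$ of a square satisfy $\mu(p,q)=\mu(p',q')$ for all $\mu\in M$.

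**(C3)** The graph $H$ has an orientation such that:

- (a) $\Gamma$ preserves it;
- (b) parallel sides of a square are both forward or both backward;
- (c) every geodesic joining a biased pair is a directed path, in one sense or the other.

**4.2.** We first describe the intervals. These facts belong to the theory of modular graphs [1, 3]; we prove them in the form needed.

**Proposition 1**

*Assume (C1), and let $H$ have an orientation satisfying (b).*

(i) *Parallel sides have equal $d$-length. For every edge $pq$ and point $v$, we have $d(v,q)-d(v,p)=\pm d(p,q)$.*

(ii) *If $a,b$ are distinct neighbours of $n$ in $I(n,v)$, then every median of $a,b,v$ is adjacent to $a$ and $b$.*

(iii) *If distinct points $a,b$ have three common neighbours, the three paths through them are all directed from $a$ to $b$, or all from $b$ to $a$.*

(iv) *Every interval $I(p,q)$ is a modular lattice, with valuation $d(p,\cdot)$.*

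**Proof**

(i) The only possible median of a path of two edges is its middle point, so such a path is a geodesic. Applying this to both diagonals of a square gives the first claim. The second holds because a median of $v,p,q$ is $p$ or $q$.

(ii) Let $m$ be such a median. Then $a,b\in I(n,m)$ and $n,m\in I(a,b)$, whence $d(a,m)=d(n,b)$. For $z\in I(a,m)$ we obtain

$$d(z,b)-d(z,n)=d(n,b)-2d(a,z).$$

By (i), $z$ is $a$ or $m$. The same argument applies to $b$.

(iii) For any two of the common neighbours, say $m$ and $m'$, condition (b) says that $a\to m$ if and only if $m'\to b$. Apply this to all six ordered pairs.

(iv) Let $a,b$ be distinct lower covers of $n$ in $I(p,q)$. By (ii), each common lower bound of $a,b$ lies below a common lower cover of $a,b$.

Suppose there are two such covers $m,m'$. By (ii), they have a common lower cover $k$. Applied to $a,b$ and their neighbours $n,m,m'$, part (iii) says that the path $m,a,m'$ is not directed. Applied to $m,m'$ and their neighbours $a,b,k$, it says that this path is directed. Hence the cover is unique, and it is $a\wedge b$.

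We now show by induction on $n$ that any $a,b\le n$ have a meet. We may assume $a\le a'$ and $b\le b'$, where $a',b'$ are distinct lower covers of $n$. Then $(a\wedge(a'\wedge b'))\wedge b$ exists, by induction below $a'$ and below $b'$, and it is the required meet. Thus $I(p,q)$ is a lattice.

A median of $p,a,b$ is a common lower bound of $a,b$ lying in $I(a,b)$, so it equals $a\wedge b$. With the dual statement, this gives

$$2d(p,a\wedge b)=d(p,a)+d(p,b)-d(a,b),$$
$$2d(p,a\vee b)=d(p,a)+d(p,b)+d(a,b).$$

So $d(p,\cdot)$ is a strictly increasing valuation. ∎

Give the ordered edges weights which agree on parallel sides. By (L1), the total weight of a geodesic depends only on its ends. The weight from $p$ to $v$ is moreover a valuation on $I(p,q)$. Indeed, an edge $(v,v')$ of $[a\wedge b,a]$ is linked to its image in $[b,a\vee b]$ by the successively parallel edges $(v\vee z,v'\vee z)$, where $z$ runs through a maximal chain of $[a\wedge b,b]$.

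In a tame system this applies to each $\mu(p,\cdot)$. It also applies to the *signed length* $r(p,\cdot)$, which counts the $d$-length of an edge positively if it is forward and negatively otherwise.

**4.3.** We next show that tameness is necessary. The method of orienting definable pairs is standard in valued constraint satisfaction; see [15].

A function on $V^k$ is *expressible* if it is the least cost of some instance, as a function of the values at $k$ of its nodes. Nonnegative rational costs are allowed here. The set of minimizers of an expressible function is called *definable*.

Products and projections of definable sets are definable. Expressible functions are nonnegative and have bounded denominators. Hence the minimizers of an expressible function *over a definable set* again form a definable set: add a large multiple of the function defining that set. Each interval $I(p,q)$ is definable. By (1), on this interval we may use $\mu(p,\cdot)$ and $d(p,\cdot)$ with coefficients of either sign.

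Two ordered pairs $(p,q)$ and $(p',q')$, each of distinct points, are *coupled* if $\{(p,p'),(q,q')\}$ is definable. This is an equivalence relation on the ordered pairs whose underlying set is definable, and it is compatible with reversal. Minimizing $d(\gamma v,v')$ shows that such a pair $(p,q)$ is coupled with $(\gamma p,\gamma q)$.

Two definable pairs are also coupled whenever

$$d(p,p')+d(q,q')<d(p,q')+d(q,p').\tag{3}$$

To see this, note that any rational function on $\{p,q\}$ is, up to a constant, a nonnegative combination of $d(p,\cdot)$ and $d(q,\cdot)$. Adding such terms in each variable to $d(v,v')$, we can make its two diagonal values equal and its two other values equal. By (3), the diagonal values are the smaller.

**Proposition 2**

*If some $(p,q)$ is coupled with $(q,p)$, the problem is NP-hard, even with unit costs.*

**Proof**

We reduce from maximum cut. For each vertex $x$ of the given graph, take two nodes $x,x'$. Force their values into $\{(p,q),(q,p)\}$ by a copy of the defining instance. For each edge $xy$, add the term $d(\pi_x,\pi_{y'})$, which is $0$ if $\pi_x\ne\pi_y$ and $d(p,q)$ otherwise. It suffices to multiply the defining instances by a factor linear in the number of edges. Repeating arcs then gives unit costs. ∎

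**Proposition 3**

*If no pair is coupled with its reverse, the system is tame.*

**Proof**

From each two mutually reverse coupling classes, choose one. This orients all definable pairs, including the edges of $H$, in a $\Gamma$-invariant way.

*Condition (C1).* As in [10], take a triple $p,q,s$ without a median and of least perimeter. Then $I(p,q)\cap I(p,s)=\{p\}$. For if $m$ were another point of this intersection, the triple $m,q,s$ would have a median, which would also be a median of $p,q,s$.

Let $v\in I(p,q)$. Either $q\in I(v,s)$, or $p,v,s$ has smaller perimeter and therefore has the median $p$. Thus $d(v,s)$ equals $d(v,q)+d(q,s)$ or $d(v,p)+d(p,s)$. The chord of $d(\cdot,s)$ on $I(p,q)$ has slope strictly between $-1$ and $1$, so the function is strictly above it at all interior points. Hence $\{p,q\}$ is definable, and so are the other two pairs.

The three oriented pairs contain a directed path, say $p\to q\to s$. But $d(p,s)<d(p,q)+d(q,s)$, so (3) couples $(p,q)$ with $(s,q)$. This is a contradiction.

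*Condition (C3).* Paths of two edges are now geodesics, so (3) couples parallel sides. It also couples a definable pair $(p,q)$ with each edge of each geodesic from $p$ to $q$. All these geodesics are therefore directed. A biased pair is definable, by minimizing a suitable sign times the difference between $\mu(p,\cdot)$ and its chord. This proves (C3).

*Condition (C2).* A square has a source $a$, a sink $b$ and two further vertices $p,q$. By Proposition 1(iii) and (iv), $I(p,q)=\{p,a,b,q\}$. The valuations on this interval form a space of dimension three, spanned by $1$, $d(p,\cdot)$ and $d(a,\cdot)$. The last function may also be used with either sign, since $d(a,\cdot)+d(b,\cdot)$ is constant here.

If $\mu(p,\cdot)$ were not a valuation, we could therefore use every rational function on these four points. Then $\{p,q\}$ would be definable, although the geodesic $p,a,q$ is not directed. So $\mu(p,\cdot)$ is a valuation, which by (1) means $\mu(p,a)=\mu(b,q)$ and $\mu(p,b)=\mu(a,q)$. Transposition gives the remaining equalities. ∎

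**4.4.** In a group, condition (c) becomes local. A *corner* is a path $p,m,q$ of $H$ with $I(p,q)=\{p,m,q\}$.

**Proposition 4**

*In a tame system of kind (G), the graph $H$ has finite degree, and the edges $(p,m)$ and $(m,q)$ of every corner have the same type.*

**Proof**

Let $\Lambda(p,q)$ be the set of edge lengths on a geodesic from $p$ to $q$. By (L1), it does not depend on the geodesic. Passing through a median gives $\Lambda(p,q)\subseteq\Lambda(p,v)\cup\Lambda(v,q)$. So every edge length lies in $\Lambda(1,s)$ for one of finitely many generators $s$. Since balls are finite, so is the degree.

Suppose that a corner $p,m,q$ has types $\sigma\ne\tau$. Then $p,q$ is biased. Reversing the whole orientation if necessary, we have $p\to m\to q$.

Let $p\to v$ be an edge of type $\tau$. We claim that $v,p,m$ is not a corner. If it were, then $(v,p)$ would have type $\sigma$, because this path is not directed. By Proposition 1(i), the path $v,p,m,q$ would be a geodesic, and by (L1) it would be the only one. Its types $\sigma,\sigma,\tau$ would make $v,q$ biased, contrary to (c).

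Hence there is a square $p,v,v',m$. The edge $m\to v'$ has type $\tau$, and $v'\ne q$ because $p,m,q$ is a corner. Distinct points $v_1,v_2$ cannot give the same $v'$: otherwise $(v_2,v')$ would be parallel to both $(p,m)$ and $(p,v_1)$, forcing $\sigma=\tau$.

Thus more edges of type $\tau$ leave $m$ than leave $p$. This is impossible, since $\Gamma$ acts transitively. ∎

Conversely, assume (C1), (C2), (a), (b) and equal types at corners. Consecutive edges of different types on a geodesic can then be interchanged across a square. Sorting a geodesic by increasing, and then by decreasing, $\mu$-slope shows that only edges are biased. So for groups, the corner condition may replace (c).

## 5. Statement of the algorithm

From now on the system is tame, and an orientation as in (C3) is fixed.

Suppose each node $x$ has a finite set $D_x$ of permitted values, a singleton if its value is prescribed. The *basic linear program* has a probability distribution on $D_x$ for each node. For each arc between distinct nodes, it has a joint distribution with these marginals. It minimizes the sum of the expected arc costs, a loop being evaluated with the distribution of its node.

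To *minimize over the sets* $D_x$, solve this program. Then fix the nodes one at a time, each at a value which leaves the optimum of the program unchanged.

In case (F), this is the whole algorithm, with $D_x=V$ at each free node.

In case (G), call a pair $p,q$ *short* if $I(p,q)$ is complemented. Let $K(p)$ be the set of all $q$ such that $p,q$ is short. *Local minimization at* $\pi$ means minimization with $D_x=K(\pi_x)$ at the free nodes. Write $\Delta(f,g)=\sum_x d(f_x,g_x)$.

(A). *Initialization.* Let $\pi=\pi^0$ have the value $1$ at all free nodes. Let $\eta\ge1$ be the least power of $2$ with $\eta\ge\Phi(\pi^0)$.

(B). *Optimality test.* Minimize $\Phi$ locally at $\pi$. If there is no decrease, return $\pi$.

(C). *Change of penalty.* Halve $\eta$, and put $\Phi_\eta=\Phi+\eta\,\Delta(\pi^0,\cdot)$.

(D). *Change of potential.* As long as local minimization of $\Phi_\eta$ at $\pi$ gives a decrease, replace $\pi$ by the result. Then go to (B).

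## 6. Proof of the validity of the algorithm

Let $\varphi,\psi$ be valuations on $I(p,q)$, with $p\ne q$. Put

$$\langle\varphi,\psi\rangle=\sum_{(v,v')}\frac{(\varphi(v')-\varphi(v))(\psi(v')-\psi(v))}{d(v,v')},$$

the sum running over the edges of a geodesic from $p$ to $q$. By (L1), the choice of geodesic does not matter.

A *$\varphi$-chain* $p=v_0<\dots<v_k=q$ is built as follows. Among the points $v>v_{i-1}$ which maximize

$$\frac{\varphi(v)-\varphi(v_{i-1})}{d(v_{i-1},v)},$$

take a minimal one as $v_i$, and call the maximum $s_i$. By construction $s_1\ge\dots\ge s_k$, and $\varphi$ is biased on each *link* $[v_{i-1},v_i]$. This is a refinement of the Harder–Narasimhan filtration.

**Lemma 1**

(i) *For real $t$, the function $\varphi-t\,d(p,\cdot)$ attains its maximum at $v_j$, where $j$ is the number of slopes $s_i>t$.*

(ii) *If $\psi$ is straight on every link, then $\langle\varphi,\psi\rangle=\sum_i s_i(\psi(v_i)-\psi(v_{i-1}))$.*

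**Proof**

Let $\chi=\varphi-t\,d(p,\cdot)$. Telescoping along the points $v\wedge v_i$ and using the valuation identity gives

$$\chi(v)-\chi(p)=\sum_i\big[\chi((v\wedge v_i)\vee v_{i-1})-\chi(v_{i-1})\big].$$

The $i$-th term is at most $\max(s_i-t,0)\,d(v_{i-1},v_i)$, with equality throughout when $v=v_j$. This proves (i). For (ii), use a geodesic through all the $v_i$. ∎

**Lemma 2 (reciprocity)**

*Suppose that $\psi$ is straight on every subinterval on which $\varphi$ is biased. Then $\varphi$ is straight on every subinterval on which $\psi$ is biased.*

**Proof**

Restrict to a subinterval on which $\psi$ is biased. After subtracting the chord and possibly changing sign, $\psi$ vanishes at the ends and is positive inside. Along a $\varphi$-chain, Lemma 1(ii) gives

$$\langle\varphi,\psi\rangle=\sum_{i<k}(s_i-s_{i+1})\,\psi(v_i)\ge0.$$

A $(-\varphi)$-chain gives the opposite inequality. Hence the slopes of each chain are all equal. The largest slope of $\varphi$ from the bottom point is therefore the slope of its chord, and so is the smallest. ∎

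We now define the two recombination rules. Let $\lambda\in(0,1)$ be irrational.

*First rule.* For each sign, $\omega^\pm_\lambda(p,q)$ is the point $v\in I(p,q)$ maximizing

$$\pm r(p,v)+(2\lambda-1)\,d(p,v).\tag{4}$$

*Second rule, in case (G) only.* The pair $(\kappa^-_\lambda(p,q),\kappa^+_\lambda(p,q))$ is the short pair $a\le b$ of $I(p,q)$ maximizing

$$\lambda\,d(p,b)-(1-\lambda)\,d(p,a).\tag{5}$$

The short pairs $a\le b$ form a sublattice of $I(p,q)^2$. Indeed, if $(a,b)$ and $(a',b')$ are short, (L1) and (L2) show that $b\vee b'$ is a join of elements equal to or covering $a\vee a'$. The argument for meets is dual.

Thus each rule maximizes a valuation on a lattice, and the meet of two maximizers is a maximizer. As $\lambda$ is irrational, equal objective values force equal distances from $p$. The maximizer is therefore unique.

Both rules send $(p,p)$ to $p$ and commute with $\Gamma$. Exchanging $p$ with $q$ and $\lambda$ with $1-\lambda$ preserves $\omega^\pm$ and interchanges $\kappa^-$ with $\kappa^+$.

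Below, $\mathbb E$ denotes the mean over a uniform $\lambda$. The rules are applied to potentials node by node, with the same $\lambda$ at all nodes.

**Proposition 5**

*Let $\xi$ be either rule. For all $p,q\in V$ and $\mu\in M$,*

$$\mathbb E\big[\mu(p,\xi^-(p,q))+\mu(p,\xi^+(p,q))\big]=\mu(p,q).\tag{6}$$

**Proof**

Assume $p\ne q$.

*First rule.* Write $r=r(p,\cdot)$ and $\psi=\mu(p,\cdot)$. By (c), $r$ is straight wherever $\psi$ is biased. By Lemma 2, $\psi$ is straight on the links of a $(\pm r)$-chain. The slopes of this chain lie in $[-1,1]$. By Lemma 1(i), we have $\omega^\pm\ge v_i$ with probability $(1+s_i)/2$. Lemma 1(ii) now gives

$$\mathbb E\,\psi(\omega^\pm)=\tfrac12\big(\mu(p,q)\pm\langle r,\psi\rangle\big).$$

Add the two equations.

*Second rule.* The maximum of (5) is a continuous piecewise linear function of $\lambda\in[0,1]$. It equals $0$ at $0$ and $d(p,q)$ at $1$, and its derivative is $d(p,\kappa^-)+d(p,\kappa^+)$. This proves (6) with $d$ in place of $\mu$.

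Fix a type $\sigma$, and let $d_\sigma(v)$ be the total length of the edges of type $\sigma$ on a geodesic from $p$ to $v$. By Proposition 4, a geodesic from $p$ to $q$ can be rearranged so that these edges come first; let $y$ be the point where they end. It can also be rearranged so that they come last; let $z$ be the point where they begin.

The interval $[p,v\wedge y]$ has only edges of type $\sigma$. The interval $[v\wedge y,v]$ has none, since $[y,v\vee y]$ has none. The corresponding statements hold for $z$, and so

$$d(p,v\wedge y)=d_\sigma(v),\qquad d(p,v\wedge z)=d(p,v)-d_\sigma(v).$$

Since $y\wedge z=p$, it follows that $v=(v\wedge y)\vee(v\wedge z)$. By the modular law, $I(p,q)$ is the direct product $I(p,y)\times I(p,z)$.

A pair is short exactly when both its components are, so the maximization of (5) splits. Applying the identity for $d$ to $I(p,y)$ gives

$$\mathbb E[d_\sigma(\kappa^-)+d_\sigma(\kappa^+)]=d_\sigma(q).$$

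Finally, $\mu(p,\cdot)$ is a linear combination of the functions $d_\sigma$. ∎

**Proposition 6**

*For either rule $\xi$, any instance and any two potentials $f,g$,*

$$\mathbb E\big[\Phi(\xi^-(f,g))+\Phi(\xi^+(f,g))\big]\le\Phi(f)+\Phi(g).\tag{7}$$

**Proof**

Let $m\in I(p,q)$. The meet of the maximizers for $(p,m)$ and $(p,q)$ is a candidate for $(p,m)$, and their join is a candidate for $(p,q)$. By the valuation identity both are maximizers. Uniqueness gives $\xi^\pm(p,m)\le\xi^\pm(p,q)$. From (1) and (6) we obtain

$$\mathbb E\sum_\pm\mu\big(\xi^\pm(p,m),\xi^\pm(p,q)\big)=\mu(p,q)-\mu(p,m)=\mu(m,q).$$

The same holds for the transpose of $\mu$.

Now let $q,q'$ be arbitrary, and let $m$ be a median of $p,q,q'$. The triangle inequality gives

$$\mathbb E\sum_\pm\mu\big(\xi^\pm(p,q),\xi^\pm(p,q')\big)\le\mu(q,m)+\mu(m,q')=\mu(q,q').$$

By the symmetry of the rules, a change of the first argument obeys the same bound. Changing the two arguments in turn yields

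$$\mathbb E\sum_\pm\mu\big(\xi^\pm(p,q),\xi^\pm(p',q')\big)\le\mu(p,p')+\mu(q,q').$$

Since the rules commute with the gains, this is (7) for one arc. Sum over the arcs. ∎

We use the following theorem of Kolmogorov, Thapper and Živný [11]. Consider a sum of rational-valued functions of variables in a finite set $D$. Suppose there is a random *commutative* operation $h:D^2\to D$ such that each term $F$ satisfies

$$\mathbb E\,F(h(v,v'))\le\tfrac12\big(F(v)+F(v')\big)\tag{8}$$

for all tuples $v,v'$, with $h$ applied coordinatewise. Then the value of the basic linear program equals the minimum of the sum.

**Proposition 7**

*Let $D\subseteq V$ be finite and closed under the first rule. If $D_x$ is a $\Gamma$-translate of $D$ at each free node, the basic linear program is exact.*

**Proof**

After changing the gains, we may assume $D_x=D$ at the free nodes. Put $h_0(p,q)=p$ and

$$h_{n+1}(p,q)=\omega^\varepsilon_\lambda\big(h_n(p,q),h_n(q,p)\big),$$

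choosing a new uniform sign $\varepsilon$ and a new $\lambda$ at each step. By Proposition 6 and induction, every $h_n$ satisfies (8).

Write $P=h_n(p,q)$ and $Q=h_n(q,p)$. The next step replaces them by $\omega^\varepsilon_\lambda(P,Q)$ and $\omega^\varepsilon_{1-\lambda}(P,Q)$. If $P=Q$, nothing changes. Otherwise both new points lie on one $(\varepsilon r)$-chain of $I(P,Q)$, so their distance does not increase.

If $\varepsilon$ is the sign of the first edge of some geodesic from $P$ to $Q$, then $s_1=1$. Neither new point is then $P$, and the distance strictly decreases. This has probability at least $1/2$.

Since $D$ is finite, $h_n$ almost surely becomes commutative and then stays unchanged. The limit satisfies (8). ∎

Prescribing more nodes preserves the hypothesis, so the fixing procedure of Section 5 is valid. This settles case (F). The next two propositions concern case (G).

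**Proposition 8**

*Local minimization can be performed in polynomial time.*

**Proof**

If $q\in K(p)$, then $q$ is a join of atoms of $I(p,q)$. The number of edges of a geodesic from $p$ to $q$ is therefore at most the degree of $H$. So $K(1)$ is a fixed finite set, and $K(p)=pK(1)$.

Let $q,q'\in K(p)$ and $v\in I(q,q')$. Take a median $a$ of $p,q,v$ and a median $b$ of $p,q',v$. By (L2), both are joins of atoms of $I(p,v)$. Since $v\in I(a,b)$, their join is $v$. Hence $v\in K(p)$. Thus $K(1)$ is closed under the first rule, and Proposition 7 applies.

It remains to evaluate the costs. By (1), it suffices to turn a word into a geodesic. Write each generator as a fixed path in $H$, and add one edge at a time. So let $p_0,\dots,p_n$ be a geodesic, and let $q$ be a neighbour of $p_n$.

A *ladder* is a sequence of edges $(p_i,q_i)$, for $i=n,n-1,\dots,j$, each parallel to the next, with $q_n=q$ and $q_j=p_{j-1}$. A ladder gives the walk

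$$p_0,\dots,p_{j-1},q_{j+1},\dots,q_n$$

of length $d(p_0,p_n)-d(p_n,q)$, which must be a geodesic.

If $p_0,\dots,p_n,q$ is not a geodesic, then $q\in I(p_0,p_n)$ by Proposition 1(i). Repeated use of Proposition 1(ii) then produces a ladder. The elements $p_i^{-1}q_i$ range over a fixed finite set, and there are finitely many squares up to translation. A ladder can therefore be found, or excluded, in $O(n)$ steps. ∎

**Proposition 9**

*If $\Phi(g)<\Phi(f)$, local minimization at $f$ decreases $\Phi$ by at least $(\Phi(f)-\Phi(g))/\Delta(f,g)$.*

**Proof**

Among the potentials $f'\ne f$ with $f'_x\in I(f_x,g_x)$ for all $x$, choose one minimizing

$$\rho=\frac{\Phi(f')-\Phi(f)}{\Delta(f,f')},$$

and, subject to this, minimizing $\Delta(f,f')$. On $\prod_xI(f_x,f'_x)$, the function

$$\Psi=\Phi-\Phi(f)-\rho\,\Delta(f,\cdot)$$

vanishes at $f$ and $f'$ and is positive elsewhere.

Let $\kappa^\pm=\kappa^\pm(f,f')$. By (6) and (7), $\mathbb E[\Psi(\kappa^-)+\Psi(\kappa^+)]\le0$. So, almost surely, both $\kappa^-$ and $\kappa^+$ belong to $\{f,f'\}$.

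At a node with $f_x\ne f'_x$ we have $\kappa^-_x<\kappa^+_x$, because extending a pair $(a,a)$ to an edge increases (5). Hence $\kappa^-=f$ and $\kappa^+=f'$, and all pairs $f_x,f'_x$ are short. The claim follows from $\Delta(f,f')\ge1$ and $\rho\le(\Phi(g)-\Phi(f))/\Delta(f,g)<0$. ∎

We can now state the main result.

**Theorem**

*Let $(V,M,\Gamma)$ be a system of kind (F) or (G).*

(i) *If it is not tame, problem (2) is NP-hard, even with unit costs.*

(ii) *If it is tame and of kind (F), the problem is solvable in strongly polynomial time, even when $V$ and $M$ are part of the input.*

(iii) *If it is tame and of kind (G), the problem is solvable in polynomial time for unary costs. For binary costs it is solvable in time polynomial in the input length and in*

$$R=\min\{\Delta(\pi^0,g): g\text{ optimal}\}.$$

**Proof**

Part (i) follows from Propositions 2 and 3.

Part (ii) follows from Proposition 7. The constraint matrix has entries $0,\pm1$, and Tardos [14] solves such programs in strongly polynomial time.

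For (iii), Proposition 9 shows that step (B) returns $\pi$ exactly when it is optimal. Assume $R\ge1$, and let $g$ attain $R$. At each visit to (B), the current potential minimizes $\Phi_\eta$. This holds initially by the choice of $\eta$, and later by Proposition 9 applied to $\Phi_\eta$.

Consider step (D), with $\eta$ already halved and with starting potential $\pi$. Each iterate $f$, and each minimizer $f$ of $\Phi_\eta$, satisfies

$$\Phi(f)+\eta\,\Delta(\pi^0,f)\le\Phi_{2\eta}(\pi)\le\Phi(g)+2\eta R.$$

Hence $\Delta(\pi^0,f)\le2R$, and the initial gap to the minimum of $\Phi_\eta$ is at most $2\eta R$. By Proposition 9, each iteration multiplies the gap by at most $1-1/(4R)$. A positive gap is at least $\min(1,\eta)$.

Put $L=\log(2+R+\Phi(\pi^0))$. Step (D) then takes $O(RL)$ iterations, and ends with $\Phi(\pi)\le\Phi(g)+\eta R$. So the algorithm has stopped once $\eta R<1$, after $O(L)$ halvings. Proposition 8 gives the stated time.

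Finally, repeated local minimization of $\Phi$ itself reaches an optimum from $\pi^0$ in at most $\Phi(\pi^0)$ steps. Each step moves each node a bounded distance. Thus $R=O(|X|\,\Phi(\pi^0))$, which is polynomial for unary costs. ∎

We have not proved a polynomial bound on $R$ for binary costs in every tame group.

## 7. Tameness: a restriction on the group itself

For an ordinary word metric all edges have the same type. The criterion then asks for a modular Cayley graph with an orientation satisfying (a) and (b). It holds for free groups, and for all right-angled Artin groups, with their standard generators.

Small changes can destroy it. In a free group of rank at least two, consider any finite family of positive weightings of the basis letters and their inverses. Proposition 4 shows that the system is tame only if these weightings are symmetric and proportional to one another. Directed costs, which are harmless in $\mathbb Z$, make this problem NP-hard.

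The Cayley graph alone does not decide the matter. The group of the Klein bottle has the presentations

$$\langle a,b\mid a^2=b^2\rangle\qquad\text{and}\qquad\langle s,t\mid sts^{-1}=t^{-1}\rangle.$$

Both Cayley graphs are the square grid. The first system is tame, with $a$ and $b$ forward. The second is NP-hard, since the two sides labelled $t$ in each square point in opposite directions.

For many groups, no choice of costs of the kind considered here is tractable.

**Corollary**

*A nontrivial finitely generated group carrying a tame system of kind (G) maps onto $\mathbb Z$, is finitely presented with at most quadratic Dehn function, and is torsion-free. If a nontrivial finitely generated group lacks one of these properties, problem (2) is NP-hard for every system of kind (G) on it.*

**Proof**

Passing through a median gives $r(p,q)+r(q,s)=r(p,s)$. So $\gamma\mapsto r(1,\gamma)$ is a nonzero homomorphism to $\mathbb Z$.

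The procedure of Proposition 8 contracts a closed walk of $n$ edges using $O(n^2)$ squares. This gives the presentation and the bound on the Dehn function.

Let $\gamma$ have finite order, and let $D$ be the set of minimizers of $v\mapsto\sum_{k\in\langle\gamma\rangle}d(v,k)$. It is finite and $\gamma$-invariant, and by (7) it is closed under the first rule. Consider two free nodes with values in $D$ and cost

$$d(\pi_x,\pi_y)+d(\pi_x,\gamma\pi_y).$$

The uniform distribution on one $\gamma$-orbit, taken at both nodes, gives the basic linear program the value $0$. By Proposition 7, some $v$ satisfies $v=\gamma v$. Hence $\gamma=1$. ∎

The corollary applies, for example, to every nontrivial finite group, to $SL_3(\mathbb Z)$, and to the integer Heisenberg group, whose Dehn function is cubic [6]. Groups acting on modular graphs are studied from the geometric side in [3], and [4] describes their relation to cube complexes in the median case.

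## References

[1] H.-J. Bandelt, M. van de Vel and E. Verheul, "Modular interval spaces," *Mathematische Nachrichten* 163 (1993) 177–201.

[2] G. Birkhoff, *Lattice theory*, 3rd ed. (American Mathematical Society, Providence, 1967).

[3] J. Chalopin, V. Chepoi, H. Hirai and D. Osajda, "Weakly modular graphs and nonpositive curvature," *Memoirs of the American Mathematical Society* 268 (2020).

[4] V. Chepoi, "Graphs of some CAT(0) complexes," *Advances in Applied Mathematics* 24 (2000) 125–179.

[5] M. Dvořák and V. Kolmogorov, "Generalized minimum 0-extension problem and discrete convexity," arXiv:2109.10203.

[6] D.B.A. Epstein et al., *Word processing in groups* (Jones and Bartlett, Boston, 1992).

[7] H. Hirai, "Discrete convexity and polynomial solvability in minimum 0-extension problems," *Mathematical Programming* 155 (2016) 1–55.

[8] H. Hirai and R. Mizutani, "Minimum 0-extension problems on directed metrics," *Discrete Optimization* 40 (2021) 100642.

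[9] A.V. Karzanov, "Minimum 0-extensions of graph metrics," *European Journal of Combinatorics* 19 (1998) 71–101.

[10] A.V. Karzanov, "Hard cases of the multifacility location problem," *Discrete Applied Mathematics* 143 (2004) 368–373.

[11] V. Kolmogorov, J. Thapper and S. Živný, "The power of linear programming for general-valued CSPs," *SIAM Journal on Computing* 44 (2015) 1–36.

[12] J.-M. Pla, "An 'out-of-kilter' algorithm for solving minimum cost potential problems," *Mathematical Programming* 1 (1971) 275–290.

[13] A. Schrijver, "Finding k disjoint paths in a directed planar graph," *SIAM Journal on Computing* 23 (1994) 780–788.

[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[15] J. Thapper and S. Živný, "The complexity of finite-valued CSPs," *Journal of the ACM* 63 (2016), article 37.
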